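\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[title]{appendix}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ep}{\epsilon}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{\bf Monotonicity, Concavity and Growth of Real Log Canonical Thresholds in Wide Deep Networks with Tanh-Type Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The singular Bayesian information criterion (sBIC) and its widely applicable version (WsBIC) need a real log canonical threshold for each candidate model, and they presume that it increases with the model. Little is known about these numbers for deep nonlinear networks.
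We study fully connected regression networks of fixed depth, with Gaussian noise, bounded inputs that have a density, and a nonconstant realizable true function. The activation is analytic and satisfies a condition on the zeros of its derivatives that holds for tanh, logistic, softplus, GELU and SiLU.
We prove that the threshold has exact order $H^{J/(J+1)}$ in the common width $H$ of the hidden layers, where $J$ is a transcendence degree attached to the true function.
When the weights are unrestricted, the threshold is strictly increasing and concave for all large $H$.
For almost every true tanh network, $J$ is the number of inputs plus the number of units before the last hidden layer, whereas rational weights can give a smaller $J$.
Finally, for large widths and as the sample size grows, the numerical rank of the last hidden layer at one posterior draw estimates the threshold within a factor that does not depend on the width.
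\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed, and consider a model $p(y|x,\theta)$ with $\theta\in\R^d$ and prior $\varphi$. Suppose that the data are generated at $\theta_0$. For analytic models, \citet{Watanabe2009} showed that the marginal likelihood $Z_n$ satisfies
\begin{equation*}
\log Z_n=\sum_{i=1}^n\log p(Y_i|X_i,\theta_0)-\lambda\log n+(\mathfrak m-1)\log\log n+O_p(1).
\end{equation*}
The number $\lambda$ is the real log canonical threshold, or learning coefficient, and $\mathfrak m$ is its multiplicity. In a regular model $\lambda=d/2$.

The criterion sBIC \citep{Drton2017} takes a table of thresholds as input, with one entry for each pair of a fitted model and a true submodel. Since most entries are unknown, \citet{Imai2019} estimates them from simulated data, using the variance of the log likelihood under a tempered posterior, and calls the resulting criterion WsBIC. Other estimators are given by \citet{Watanabe2013}, \citet{Lau2025} and \citet{Takio2025}.

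Both criteria rely on a larger model having a larger penalty. \citet{Drton2017} assume this in their consistency theorem, and \citet{Imai2019} advises recomputing any estimates that violate it. Inclusion of models does not imply this ordering, as an example in Section \ref{sec:wsbic} shows. It is therefore necessary to understand how the threshold depends on the size of the model.

For neural networks, exact values are known for linear networks \citep{Aoyagi2005a,Aoyagi2024,Lehalleur2024}. For tanh networks with one input and one hidden layer of width $H$, the threshold has order $\sqrt H$ \citep{Aoyagi2005b}. For one hidden layer and several inputs there are upper bounds and some exact values \citep{Watanabe2001,Aoyagi2013,Aoyagi2019}. \citet{Graziani2026} studies particular singularities of polynomial networks. For deep ReLU networks, which are not analytic, \citet{Nagayasu2023} obtain an upper bound that is independent of the widths. To our knowledge, neither the order of growth nor the ordering was known for a nonpolynomial analytic network with two or more hidden layers.

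In this paper, we settle both for wide networks of any fixed depth $L$. Under Assumptions (a)--(c) of Section \ref{sec:setting}, the threshold $\lambda(H)$ of the network with $L$ hidden layers of width $H$ and unrestricted weights satisfies
\begin{equation*}
\lambda(H)\asymp H^{J/(J+1)},\qquad \lambda(H+1)-\lambda(H)\asymp H^{-1/(J+1)},
\end{equation*}
and it is concave, for all large $H$ (Theorem \ref{thm:growth}). The first relation also holds for a prior on any sufficiently large cube. Here $J$ is the least number of algebraically independent functions among the inputs and the units of the first $L-1$ hidden layers, over all networks of depth $L$ that compute the true function. For tanh we compute $J$ (Theorem \ref{thm:tanh}). For example, let $L=2$ and let the true function be $\tanh\{\tanh(x)+\tanh(wx)\}$ with $w\ne0,\pm1$. Then $\lambda(H)\asymp H^{3/4}$ if $w$ is irrational and $\lambda(H)\asymp H^{2/3}$ if $w$ is rational, while $d\asymp H^2$.

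The proof starts from the comparison, discussed by \citet{Imai2019}, between $2\lambda$ and an effective number of parameters. We show that under the posterior no hidden layer has more than $2\lambda$ units that are linearly independent at resolution $n^{-1/2}$ (Theorem \ref{thm:rank}). The other units can be removed or replicated, and this leads to monotonicity and concavity (Theorem \ref{thm:concave}). No explicit resolution of singularities is needed.

Section \ref{sec:setting} gives the setting and the known facts that we use. Section \ref{sec:main} proves the main results. Section \ref{sec:wsbic} applies them to WsBIC and derives a new estimator. Section \ref{sec:tanh} treats tanh networks, and Section \ref{sec:dis} is a discussion.

\section{Deep networks and tempered posteriors}
\label{sec:setting}

Fix the input dimension $D$, the output dimension $N$ and the depth $L\ge1$. Let $\bH=(H_1,\dots,H_L)$ be the widths and put $H_0=D$. Inequalities between vectors of widths are coordinatewise. For a vector $h$, write $\bar h=(1,h)$. The network is defined by
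\begin{equation*}
h^0(x):=x,\qquad z^\ell_i:=b^\ell_i\cdot\bar h^{\ell-1},\qquad h^\ell_i:=\sigma(z^\ell_i),\qquad f_\theta:=(z^{L+1}_1,\dots,z^{L+1}_N).
\end{equation*}
We call $b^\ell_i\in\R^{1+H_{\ell-1}}$ a row of layer $\ell$. The parameter $\theta\in\R^{d(\bH)}$ collects all rows, and we write $h^\ell_\theta$ when the parameter matters.

\medskip
\noindent{\it Assumption (a)}. The input $X$ has a density with bounded support, and $Y|X\sim N(f_0(X),I)$. The model is $Y|X\sim N(f_\theta(X),I)$.

\noindent{\it Assumption (b)}. The activation $\sigma$ is real analytic on $\R$. The function $f_0$ is nonconstant, and some network of depth $L$ computes it.

\noindent{\it Assumption (c)}. There is an integer $\mu\ge1$ such that, for each $z\in\R$ and $m\ge1$, we have $\sigma^{(m')}(z)\ne0$ for some $m'$ with $m\le m'\le\mu m$.
\medskip

Assumptions (a) and (b) are in force throughout, and (c) is used only where stated. The Appendix verifies (c) for the usual activations.

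We call $\theta$ true if $f_\theta=f_0$, and we call $\bH$ realizable if it has a true parameter. Let $\rho\ge1$ be the maximal rank of the Jacobian matrix of $f_0$. Real analytic functions on $\R^D$ form an integral domain, so we can define
\begin{equation*}
J:=\min_\theta\ \operatorname{trdeg}_{\R}\R(x,h^1_\theta,\dots,h^{L-1}_\theta),
\end{equation*}
where $\theta$ ranges over the true parameters of all widths. We have $J\ge D$, with equality when $L=1$.

Let $\mathcal X$ be a closed ball containing the support of $X$. We write $\|\cdot\|$ for the supremum norm on $\mathcal X$ and $\|\cdot\|_2$ for the $L^2$ norm under the law of $X$. By Lemma \ref{lem:norm} in the Appendix, uniformly for bounded $\theta$ and for all vectors $v$,
\begin{equation}
K(\theta):=\tfrac12\|f_\theta-f_0\|_2^2\asymp\|f_\theta-f_0\|^2,\qquad
\|v\cdot h^\ell_\theta\|\asymp\|v\cdot h^\ell_\theta\|_2\asymp\sup_U|v\cdot h^\ell_\theta|, \label{norms}
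\end{equation}
where $U\subset\mathcal X$ is any fixed ball. Unless we say otherwise, constants may depend on the widths and on the bounds for the parameters.

Let the prior be smooth and positive on a cube $\Omega_R=[-R,R]^{d(\bH)}$ that contains a true parameter. The threshold $\lambda_R=\lambda_R(\bH)$ and its multiplicity $\mathfrak m_R$ are characterized by
\begin{equation}
V_R(\ep):=\vol\{\theta\in\Omega_R:\|f_\theta-f_0\|\le\ep\}\asymp\ep^{2\lambda_R}\{\log(e+1/\ep)\}^{\mathfrak m_R-1} \label{volume}
\end{equation}
for $0<\ep\le1$ \citep[Section 7.1]{Watanabe2009}. The threshold for unrestricted weights is the nonincreasing limit
\begin{equation*}
\lambda(\bH):=\lim_{R\to\infty}\lambda_R(\bH),
\end{equation*}
which is the infimum of the local thresholds over all true parameters.

We call $R$ admissible if $(\lambda_{R'},\mathfrak m_{R'})$ is defined and constant for $R'$ near $R$. All large $R$ outside a discrete set are admissible. Indeed, by Hironaka's theorem the local pairs take finitely many values on a compact set. The dominant local pair in the open cube of radius $R$ is therefore a monotone step function of $R$. The pair of the closed cube lies between the values of this function at $R$ and at any larger radius. For admissible $R$, equation (\ref{volume}) gives $\zeta>0$ such that
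\begin{equation}
V_{R+\zeta}(u\ep)\le Cu^{2\lambda_R}V_R(\ep)\qquad(u\ge1,\ 0<\ep\le1). \label{doubling}
\end{equation}

Let $\Pi^t$ be the posterior at inverse temperature $t\in[1/n,1]$. Its density is proportional to $\exp\{-ntK_n(\theta)\}\varphi(\theta)$, where $K_n$ is the empirical mean of the log likelihood ratio. The standard form of $K_n$ \citep[Chapter 6]{Watanabe2009} gives $|K_n-K|\le\xi_n\sqrt{K/n}$ on $\Omega_R$, with $\xi_n=O_p(1)$. Hence $|nK_n-nK|\le(nK+\xi_n^2)/2$. For every Borel set $E\subset\Omega_R$ it follows that
\begin{equation}
\Pi^t(E)\le\frac{Ce^{\xi_n^2}}{V_R(\ep)}\int_E\exp\bigl(-c\|f_\theta-f_0\|^2/\ep^2\bigr)\,d\theta,\qquad\ep=(nt)^{-1/2}. \label{posterior}
\end{equation}

\section{Dependence of the threshold on the widths}
\label{sec:main}

\subsection{Effective number of units}

Let $s^\ell_1(\theta)\ge s^\ell_2(\theta)\ge\cdots$ be the singular values of the map $v\mapsto v\cdot h^\ell_\theta$ into $L^2$, with $s^\ell_i=0$ for $i>H_\ell$. Heuristically, each singular value above the noise level fixes $\rho$ outgoing weights, and each fixed weight contributes $1/2$ to the variance estimator of $\lambda$. The next result makes this precise.

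\begin{prop}\label{prop:rank}
Let $R$ be admissible, $\kappa=\lfloor2\lambda_R/\rho\rfloor$ and $\chi=\rho(\kappa+1)-2\lambda_R>0$. For $1\le\ell\le L$ and all $\ep,\eta>0$,
\begin{equation*}
\vol\{\theta\in\Omega_R:\|f_\theta-f_0\|\le\ep,\ s^\ell_{\kappa+1}(\theta)\ge\eta\}\le C(\ep/\eta)^{\chi}\,V_R(\ep).
\end{equation*}
\end{prop}

\begin{proof}
The singular values are bounded, and the claim is trivial when $\ep/\eta$ is bounded below. So we may assume that $\ep$ is small and $\ep\le\eta$. By compactness, it suffices to bound the part of the set that lies in a small cube $\Theta$ around a true parameter $\theta^*$.

Write $f_\theta(x)=g(z^{\ell+1}(x))$, where $g$ depends only on the layers after $\ell+1$. Choose $x^*$ in the interior of $\mathcal X$ at which the Jacobian of $f_0$ has rank $\rho$. By the chain rule, at $(x^*,\theta^*)$ the derivative of $g$ is injective on the span of some $\rho$ coordinates of $z^{\ell+1}$. Let $W\in\R^{\rho\times H_\ell}$ consist of the weights, without biases, in the corresponding rows.

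Take $\Theta$ and a ball $U\ni x^*$ small, and let $\theta,\theta'\in\Theta$ differ only in $W$. Integrating the derivative of $g$ along the segment between them gives $|f_\theta(x)-f_{\theta'}(x)|\ge c|(W-W')h^\ell(x)|$ for $x\in U$. By (\ref{norms}),
\begin{equation}
c\|(W-W')h^\ell\|_2\le\|f_\theta-f_{\theta'}\|\le C\|(W-W')h^\ell\|_2. \label{bilip}
\end{equation}
The upper bound holds on all of $\Omega_{R+\zeta}$.

Now fix all coordinates except $W$. This fixes $h^\ell$ and $s_i=s_i^\ell$. Suppose that $s_{\kappa+1}\ge\eta$ and that the slice
$S=\{W:\theta\in\Theta\cap\Omega_R,\ \|f_\theta-f_0\|\le\ep\}$
contains a point $W_0$. The lower bound in (\ref{bilip}) gives
\begin{equation*}
\vol(S)\le C\prod_{i}\min(1,\ep/s_i)^\rho\le C(\ep/\eta)^{\rho(\kappa+1)}\prod_i\min(1,\eta/s_i)^\rho.
\end{equation*}
The last product is comparable to the volume of
$\{W:|W-W_0|\le\zeta,\ \|(W-W_0)h^\ell\|_2\le\eta\}$.
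On this set $\theta\in\Omega_{R+\zeta}$ and $\|f_\theta-f_0\|\le C\eta$. Integrating over the other coordinates, we obtain the bound $C(\ep/\eta)^{\rho(\kappa+1)}V_{R+\zeta}(C\eta)$. Inequality (\ref{doubling}) completes the proof.
\end{proof}

\begin{thm}\label{thm:rank}
With $R,\kappa,\chi$ as in Proposition \ref{prop:rank}, for all $t\in[1/n,1]$ and $u\ge1$,
\begin{equation*}
\Pi^t\Bigl\{\max_{1\le\ell\le L}s^\ell_{\kappa+1}(\theta)\ge u/\sqrt{nt}\Bigr\}\le Ce^{\xi_n^2}u^{-\chi}.
\end{equation*}
\end{thm}

\begin{proof}
Split the integral in (\ref{posterior}) into the shells $(i-1)\ep\le\|f_\theta-f_0\|\le i\ep$. By Proposition \ref{prop:rank} and (\ref{doubling}), it is at most
$C\sum_{i\ge1}e^{-c(i-1)^2}(i/u)^\chi i^{2\lambda_R}V_R(\ep)$, and the series converges.
\end{proof}

It is well known that the rank of the Fisher information at a true parameter is at most twice the local threshold there; see \citet{Kurumadani2024} for refinements. Theorem \ref{thm:rank} also counts singular values that tend to zero, down to the scale $(nt)^{-1/2}$. This is the resolution at which units can be removed without changing the likelihood appreciably.

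\subsection{Removing and adding redundant units}

Let $\bk=(k_1,\dots,k_L)$ be positive widths, let $k_0=D$, and let $A\ge1$. Define
\begin{equation*}
\mathcal N(\ep):=\{\vartheta\in[-A,A]^{d(\bk)}:\|f_\vartheta-f_0\|\le A\ep\}.
\end{equation*}
The rows that would give a redundant additional unit in layer $\ell$ form the set
\begin{equation*}
B_\ell(\vartheta,\ep):=\Bigl\{b\in[-A,A]^{1+k_{\ell-1}}:\min_{a\in[-1,1]^{k_\ell}}\|\sigma(b\cdot\bar h^{\ell-1}_\vartheta)-a\cdot h^\ell_\vartheta\|\le A\ep\Bigr\}.
\end{equation*}
Let $\beta_\ell(\vartheta,\ep)\in[0,1]$ be the fraction of the cube that it occupies. For $\bH\ge\bk$, with $0^0=1$, put
\begin{equation*}
I(\bH,\ep):=\int_{\mathcal N(\ep)}\prod_{\ell=1}^L\beta_\ell(\vartheta,\ep)^{H_\ell-k_\ell}\,d\vartheta.
\end{equation*}
The widths $\bH$ enter this integral only as exponents.

\begin{prop}\label{prop:core}
Let $\bH\ge\bk$. The following bounds hold for $0<\ep\le1$.

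\noindent{\rm(i)} For each $R$ there are $A$ and $C$ such that
\begin{equation*}
\vol\{\theta\in\Omega_R:\|f_\theta-f_0\|\le\ep,\ s^\ell_{k_\ell+1}(\theta)\le\ep\text{ for all }\ell\}\le C\,I(\bH,\ep).
\end{equation*}
{\rm(ii)} For each $A$ there are $R$ and $C$ such that $I(\bH,\ep)\le CV_R(C\ep)$, where $V_R$ refers to the widths $\bH$.
\end{prop}

\begin{proof}
We first describe a change of variables. Call the first $k_\ell$ units of layer $\ell$ core units and the others extra units. Suppose that matrices $G^\ell\in[-1,1]^{(H_\ell-k_\ell)\times k_\ell}$ are given. For $1\le\ell\le L$, split each row of layer $\ell+1$ as $b=(b_0,b',b'')$, into its bias and its weights on core and extra units. Put $\tilde b=(b_0,\,b'+(G^\ell)^\top b'')$. In the first layer put $\tilde b=b$. Then
\begin{equation}
b\cdot\bar h^\ell_\theta=\tilde b\cdot\bar h^\ell_{\theta,\rm core}+b''\cdot\bigl(h^\ell_{\theta,\rm extra}-G^\ell h^\ell_{\theta,\rm core}\bigr). \label{shear}
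\end{equation}
The rows $\tilde b$ of the core units and of the outputs form a parameter $\vartheta$ of widths $\bk$.

Suppose that each $G^\ell$ is a Borel function of layers $1,\dots,\ell$, in either the old or the new variables. The change from $b$ to $(\tilde b,b'')$ then acts on each layer by a shear that depends only on earlier layers. It is a bijection, and it preserves volume by Fubini's theorem. Below, Borel choices are made by taking the lexicographically smallest minimizer.

(i) Let $\theta$ be in the set, and fix $\ell$. Let the columns of $P\in\R^{H_\ell\times k_\ell}$ be the leading right singular vectors. Then $h^\ell=PP^\top h^\ell+e$, with $\|e_i\|_2\le\ep$ for every $i$. Choose $k_\ell$ rows of $P$ whose determinant has maximal absolute value. By Cramer's rule, every row of $P$ is a combination of these with coefficients in $[-1,1]$. By (\ref{norms}), every unit is within $C\ep$ of the same combination of the chosen units. (This is the interpolative decomposition of \citealp{Cheng2005}, used for pruning by \citealp{Chee2022}.)

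Permutations of units preserve $\Omega_R$ and volume. At the cost of a constant factor, we may therefore assume that the chosen units are the core units. Let the rows of $G^\ell$ be best coefficients in $[-1,1]^{k_\ell}$ for the extra units. The last term in (\ref{shear}) is then $O(\ep)$. Since $\sigma$ is Lipschitz on bounded sets, induction on $\ell$ gives
\begin{equation}
\|h^\ell_{\theta,i}-\sigma(\tilde b^\ell_i\cdot\bar h_\vartheta^{\ell-1})\|=O(\ep)\quad(i\le H_\ell),\qquad\|f_\theta-f_\vartheta\|=O(\ep). \label{track}
\end{equation}
For a core unit, $\sigma(\tilde b^\ell_i\cdot\bar h_\vartheta^{\ell-1})$ equals $h^\ell_{\vartheta,i}$. Hence, for large $A$, we have $\vartheta\in\mathcal N(\ep)$, and $\tilde b^\ell_i\in B_\ell(\vartheta,\ep)$ for each extra unit. The variables $b''$ are bounded, so integration gives (i).

(ii) Choose $\vartheta\in\mathcal N(\ep)$, a row $\tilde b^\ell_i\in B_\ell(\vartheta,\ep)$ for each extra unit, and all entries of the vectors $b''$ in $[-1,1]$. These choices have volume at least $I(\bH,\ep)$. Let the rows of $G^\ell$ be the minimizers in the definition of $B_\ell$, and invert the change of variables. The resulting $\theta$ is bounded.

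The first relation in (\ref{track}) holds in layer $1$. If it holds in layer $\ell$, then the definition of $B_\ell$ shows that the last term in (\ref{shear}) is $O(\ep)$. So it holds in layer $\ell+1$, and at the output we get the second relation. Thus $\|f_\theta-f_0\|\le C\ep$.
\end{proof}

\subsection{Cost of a redundant unit}

We next show that the sets $B_\ell$ cannot all be large. If $B_\ell$ is large, we can differentiate in $b$, so layer $\ell$ nearly spans many products of units of layer $\ell-1$. These products accumulate from layer to layer. Put
\begin{equation*}
\gamma(k):=\Bigl\{(2\mu+1)^L\bigl\lceil J(k+1)^{1/J}\bigr\rceil\Bigr\}^{-1}.
\end{equation*}

\begin{prop}\label{prop:cost}
Assume {\rm(c)}, and fix $\bk$, $A$ and numbers $0<\gamma_\ell<1/\{\mu(k_\ell+1)\}$. For all sufficiently small $\ep$ and all $\vartheta\in\mathcal N(\ep)$,
\begin{equation*}
{\rm(i)}\ \ \beta_\ell(\vartheta,\ep)\le\ep^{\gamma_\ell}\ \text{ for each }\ell,\qquad
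{\rm(ii)}\ \ \min_\ell\beta_\ell(\vartheta,\ep)\le\ep^{\gamma(k_L)}.
\end{equation*}
\end{prop}

\begin{proof}
Suppose that one of the claims fails along a sequence $\ep\to0$, with $\vartheta_\ep\in\mathcal N(\ep)$. Passing to a subsequence, $\vartheta_\ep$ converges to a true parameter $\vartheta_*$. Write $h^\ell_\ep$ and $h^\ell_*$ for the corresponding units.

{\it Step 1: spaces of limits.} For $0\le\ell\le L$ and $u\in C(\mathcal X)$, define the norm
\begin{equation*}
N_{\ell,\ep}(u):=\min_{a\in\R^{1+k_\ell}}\bigl\{|a|+\ep^{-1}\|u-a\cdot\bar h^\ell_\ep\|\bigr\}\le\ep^{-1}\|u\|.
\end{equation*}
For $v\ge0$, let $E_\ell(v)$ be the set of uniform limits of sequences $u_\ep$ with $N_{\ell,\ep}(u_\ep)=O(\ep^{-v})$. This is a vector space that increases with $v$ and contains $1$ and all $h^\ell_{*,i}$. Moreover,
\begin{equation}
\dim E_\ell(v)\le k_\ell+1\qquad\text{if }v<1. \label{dim}
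\end{equation}
Indeed, for $v<1$ each member is a limit of elements of the span of $\bar h^\ell_\ep$. Any $k_\ell+2$ such elements satisfy a linear relation with a unit coefficient vector, and the relation passes to the limit along a subsequence.

{\it Step 2: products.} Suppose that $\beta_\ell(\vartheta_\ep,\ep)>\ep^\gamma$ along the sequence, for some $\gamma>0$. The sets $B_\ell(\vartheta,\ep)$ are defined by quantifying analytic inequalities over compact cubes and $\mathcal X$, so they form a globally subanalytic family. By Lemma \ref{lem:cube} in the Appendix, $B_\ell(\vartheta_\ep,\ep)$ contains a cube with some center $b_\ep$ and half side $r=c\ep^\gamma$. We may assume that the subsequence was chosen so that $b_\ep\to b_*$. Put $\psi_\ep=b_\ep\cdot\bar h^{\ell-1}_\ep$ and $\psi_\ell=b_*\cdot\bar h_*^{\ell-1}$.

Let $F(b)=\sigma(b\cdot\bar h_\ep^{\ell-1})$. By the definition of $B_\ell$, $N_{\ell,\ep}\{F(b_\ep+rs)\}\le C$ for $s\in[-1,1]^{1+k_{\ell-1}}$. Fix $m\ge1$ and an integer $Q>\max(m,1/\gamma)$. Consider the Taylor polynomial in $s$ of degree less than $Q$. Its remainder has supremum norm $O(r^Q)=O(\ep)$, so the polynomial is also bounded in the norm $N_{\ell,\ep}$. Each of its coefficients is a fixed linear combination of finitely many of its values. Therefore
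\begin{equation*}
N_{\ell,\ep}\bigl\{\sigma^{(m)}(\psi_\ep)\,(\bar h_\ep^{\ell-1})^\alpha\bigr\}\le C\ep^{-m\gamma}\qquad\text{for every multi-index with }|\alpha|=m.
\end{equation*}
If $N_{\ell-1,\ep}(u_i)\le1$ for $i\le m$, then $u_1\cdots u_m$ is a bounded combination of these monomials plus $O(\ep)$. By homogeneity,
\begin{equation*}
N_{\ell,\ep}\bigl\{\sigma^{(m)}(\psi_\ep)\,u_1\cdots u_m\bigr\}\le C\ep^{-m\gamma}\prod_{i=1}^mN_{\ell-1,\ep}(u_i)
\end{equation*}
for all $u_1,\dots,u_m$. We now pass to the limit. Given $m$, Assumption (c) provides $m'\in[m,\mu m]$ such that the analytic function $\omega_{\ell,m}:=\sigma^{(m')}(\psi_\ell)$ is not identically zero. We use the last inequality with $m'$ factors, of which $m'-m$ equal $1$, and obtain
\begin{equation}
u_1,\dots,u_m\in E_{\ell-1}(v)\ \Longrightarrow\ \omega_{\ell,m}\,u_1\cdots u_m\in E_\ell\{\mu m(v+\gamma)\}. \label{product}
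\end{equation}

{\it Step 3: proof of} (i). Suppose that (i) fails in layer $\ell$ along the sequence. Since $f_0$ is nonconstant, some $u=h^{\ell-1}_{*,i}$ is nonconstant. Take $m=k_\ell+1$ and $\gamma=\gamma_\ell$ in (\ref{product}). The $k_\ell+2$ functions $\omega_{\ell,m}u^i$, $0\le i\le m$, are linearly independent and lie in $E_\ell(\mu m\gamma_\ell)$. This contradicts (\ref{dim}).

{\it Step 4: proof of} (ii). If (ii) fails, then (\ref{product}) holds in every layer with $\gamma=\gamma(k_L)$. Let $\mathcal Y_\ell$ be the list consisting of $1$ and the coordinates of $x,h_*^1,\dots,h_*^\ell$. Put $v_0=0$ and $v_{\ell+1}=2\mu(v_\ell+\gamma)$, so that $v_\ell+\gamma\le(2\mu+1)^\ell\gamma$.

We claim that there is a nonzero analytic function $\pi_\ell$ such that, for every $y\in\mathcal Y_\ell$, the function $\pi_\ell y$ is a product of two members of $E_\ell(v_\ell)$. For $\ell=0$ take $\pi_0=1$. Given $\pi_\ell$, put $\pi_{\ell+1}=\omega_{\ell+1,2}\pi_\ell$. By (\ref{product}), $\pi_{\ell+1}y\in E_{\ell+1}(v_{\ell+1})$ for every $y\in\mathcal Y_\ell$, including $y=1$. The products $(\pi_{\ell+1}y)\cdot1$ and $\pi_{\ell+1}\cdot h^{\ell+1}_{*,i}$ prove the claim for $\ell+1$.

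Let $q=\lceil J(k_L+1)^{1/J}\rceil$, and apply (\ref{product}) in the last layer with $m=2q$. For every polynomial $P$ of degree at most $q$ in the members of $\mathcal Y_{L-1}$,
\begin{equation*}
\omega_{L,2q}\,\pi_{L-1}^q\,P\in E_L(v),\qquad v=2\mu q(v_{L-1}+\gamma)\le\frac{2\mu}{2\mu+1}<1.
\end{equation*}
Because $\vartheta_*$ is true, $\mathcal Y_{L-1}$ contains $J$ algebraically independent functions. Multiplication by a nonzero analytic function is injective, so
\begin{equation*}
\dim E_L(v)\ge\binom{q+J}{J}\ge(1+q/J)^J>k_L+1.
\end{equation*}
This contradicts (\ref{dim}).
\end{proof}

\subsection{Monotonicity and concavity}

Let $\mathbf 1=(1,\dots,1)$.

\begin{thm}\label{thm:concave}
Let $\bH$ be realizable and put $k_\ell=\min\{H_\ell,\lfloor2\lambda(\bH)/\rho\rfloor\}$. Then $\bk\ge\mathbf 1$, $\bk$ is realizable, and the following statements hold.

\noindent{\rm(i)} If $\bH=\sum_\nu w_\nu\bH^{(\nu)}$ is a convex combination of widths $\bH^{(\nu)}\ge\bk$, then
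$\lambda(\bH)\ge\sum_\nu w_\nu\lambda(\bH^{(\nu)})$.

\noindent{\rm(ii)} If $\bk\le\bH'\le\bH$, then $\lambda(\bH')\le\lambda(\bH)$.

\noindent{\rm(iii)} If $\bk\le\bH'\le\bH$ and {\rm(c)} holds, then
\begin{equation*}
2\lambda(\bH)-2\lambda(\bH')\ge\max\Bigl\{\sum_{\ell=1}^L\frac{H_\ell-H'_\ell}{\mu(k_\ell+1)},\ \gamma(k_L)\min_\ell(H_\ell-H'_\ell)\Bigr\}.
\end{equation*}
\end{thm}

\begin{proof}
Take an admissible $R$ so large that $\kappa=\lfloor2\lambda_R(\bH)/\rho\rfloor$ equals $\lfloor2\lambda(\bH)/\rho\rfloor$. By Proposition \ref{prop:rank} there is a constant $u\ge1$ with the following property: on at least half of the volume of $\{\theta\in\Omega_R:\|f_\theta-f_0\|\le\ep/u\}$, we have $s^\ell_{k_\ell+1}\le\ep$ for all $\ell$. If $\kappa$ were $0$, letting $\ep\to0$ would give a true parameter with $h^L=0$, and $f_0$ would be constant. Hence $\bk\ge\mathbf 1$.

Proposition \ref{prop:core}(i) now gives $A$ such that
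\begin{equation}
I(\bH,\ep)\ge\ep^{2\lambda_R(\bH)+o(1)}\qquad(\ep\to0). \label{Ilow}
\end{equation}
In particular $\mathcal N(\ep)$ is never empty, so $\bk$ is realizable by compactness. With the same $A$, Proposition \ref{prop:core}(ii) gives
\begin{equation}
I(\bH',\ep)\le\ep^{2\lambda(\bH')+o(1)}\qquad\text{for each }\bH'\ge\bk. \label{Iup}
\end{equation}
For (i), H\"older's inequality gives $I(\bH,\ep)\le\prod_\nu I(\bH^{(\nu)},\ep)^{w_\nu}$. For (ii) and (iii), we use
\begin{equation*}
I(\bH,\ep)\le I(\bH',\ep)\sup_{\vartheta\in\mathcal N(\ep)}\prod_\ell\beta_\ell(\vartheta,\ep)^{H_\ell-H_\ell'},
\end{equation*}
and bound the supremum by $1$ or by Proposition \ref{prop:cost}. In each case we compare exponents using (\ref{Ilow}) and (\ref{Iup}). Finally, we let $\gamma_\ell\uparrow1/\{\mu(k_\ell+1)\}$ and $R\to\infty$.
\end{proof}

\subsection{Order of growth}

We write $\lambda(H)$ for $\lambda(H\mathbf 1)$, and similarly $\lambda_R(H)$.

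\begin{thm}\label{thm:growth}
Assume {\rm(c)}. There are positive constants $c,C,R_0,H_{\min}$, depending on $\sigma$, $L$ and $f_0$ but not on $H$ or $R$, such that for all $H\ge H_{\min}$ and $R\ge R_0$,
\begin{gather*}
cH^{J/(J+1)}\le\lambda(H)\le\lambda_R(H)\le CH^{J/(J+1)},\\
cH^{-1/(J+1)}\le\lambda(H+1)-\lambda(H)\le\lambda(H)-\lambda(H-1)\le CH^{-1/(J+1)}.
\end{gather*}
\end{thm}

\begin{proof}
{\it Upper bound.} We shrink some incoming weights of the surplus units and expand in a Taylor series. For one hidden layer, this idea underlies the bounds of \citet{Watanabe2001} and \citet{Aoyagi2013}.

Let $\theta^*$ be a true parameter that attains $J$. Denote its widths by $\bj$, with $j_0=D$, and its units by $h^\ell_*$. Let $R_0=1+\max_i|\theta^*_i|$. Put $y=(x,h_*^1,\dots,h_*^{L-1})$, and let $\mathcal P_q$ be the space of functions on $\mathcal X$ that are polynomials in $y$ of degree less than $q$. The degree of the affine Hilbert polynomial of $\R[y]$ is its transcendence degree. Hence $\dim\mathcal P_q\le C_0q^J$, where $C_0$ depends only on $\theta^*$.

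Fix $H\ge\max_{1\le\ell\le L}j_\ell$ and $q\ge2$, and put $\delta=\ep^{1/q}$. We choose the rows layer by layer so that
\begin{equation}
h^\ell_i=h^\ell_{*,i}+O(\ep)\quad(i\le j_\ell),\qquad h^\ell_i=P^\ell_i(\delta y)+O(\ep)\quad(i>j_\ell) \label{construct}
\end{equation}
uniformly on $\mathcal X$. Here each $P^\ell_i$ is a polynomial of degree less than $q$ with bounded coefficients. We call the two kinds of unit true and surplus. The inputs count as true units, so (\ref{construct}) holds for $\ell=0$.

For a surplus unit of layer $\ell$, take its weights on the $j_{\ell-1}$ true units in $[-\delta,\delta]$, and its other entries in $[-1,1]$. These rows have volume at least $\delta^{j_{\ell-1}}$. We have $z^\ell_i=P(\delta y)+O(\ep)$ for a polynomial $P$ of degree less than $q$ with bounded coefficients. Taylor's theorem for $\sigma\circ P$ at the origin, with $\delta^q=\ep$, gives (\ref{construct}).

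For a true unit of layer $\ell$, or an output, take its bias and its weights on true units within $\ep$ of those of $\theta^*$. For its vector $v$ of weights on surplus units, require $|v|\le1$ and $\|\sum_iv_ih^{\ell-1}_i\|\le C_\ell\ep$. The linear map $v\mapsto\sum_iv_iP_i^{\ell-1}(\delta y)$ has rank at most $\dim\mathcal P_q$. If $C_\ell$ is large, the requirement holds for every $|v|\le1$ within distance $\ep$ of its kernel. So the permitted vectors $v$ have volume at least a constant times $\ep^{\dim\mathcal P_q}$.

These choices give (\ref{construct}) in every layer, and $\|f_\theta-f_0\|=O(\ep)$ with $\theta\in\Omega_{R_0}$. By Fubini's theorem and (\ref{volume}),
\begin{equation*}
2\lambda_{R_0}(H)\le d(\bj)+\frac Hq\sum_{\ell=0}^{L-1}j_\ell+\Bigl(N+\sum_{\ell=2}^Lj_\ell\Bigr)C_0q^J.
\end{equation*}
The choice $q=1+\lceil H^{1/(J+1)}\rceil$ proves the upper bound.

{\it Lower bound and increments.} From here on, constants do not depend on $H$. Let $k=\lfloor2\lambda(H)/\rho\rfloor$. By the upper bound, for large $H$ we have $k\le CH^{J/(J+1)}\le H/2$, and hence $\gamma(k)\ge cH^{-1/(J+1)}$.

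Theorem \ref{thm:concave}(iii) with $\bH'=k\mathbf 1$ gives $2\lambda(H)\ge\gamma(k)H/2$, which is the lower bound. With $\bH'=(H-1)\mathbf 1$, it gives $2\lambda(H)-2\lambda(H-1)\ge\gamma(k)$. Theorem \ref{thm:concave}(i), applied to the pairs of widths $\{H-1,H+1\}$ and $\{k,H+1\}$, gives concavity and
\begin{equation}
\lambda(H+1)-\lambda(H)\le\frac{\lambda(H)-\lambda(k)}{H-k}\le\frac{2\lambda(H)}H. \label{increment}
\end{equation}
Using these bounds at $H-1$, $H$ and $H+1$ completes the proof.
\end{proof}

\section{Application to WsBIC and estimation}
\label{sec:wsbic}

\subsection{Ordering of the thresholds}

Nested models need not have ordered thresholds. Let $f_0(x)=x$, and consider the models $\sum_{i\le H}a_i(x+|b_i|^2x^2)$ with $a_i\in\R$ and $b_i\in\R^3$. For $H=1$ we have $K\asymp(a_1-1)^2+|b_1|^4$ near the only true parameter, so the threshold is $1/2+3/4=5/4$. For $H=2$, take the true parameter with $(a_1,a_2)=(2,-1)$ and $(|b_1|^2,|b_2|^2)=(1,2)$. The map to the coefficients of $x$ and $x^2$ is a submersion there, so the threshold is at most $1$. (That real thresholds lack the semicontinuity of complex ones goes back to \citealp{Varchenko1976}.)

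For networks that satisfy (a)--(c), Theorem \ref{thm:concave} gives a sufficient condition in terms of the quantity that WsBIC already estimates. If $H_\ell>2\lambda(\bH)$, then removing one unit from layer $\ell$ strictly lowers $\lambda$. By Theorem \ref{thm:growth}, this condition holds for all large equal widths. Since $\lambda_R\to\lambda$, any finite list of these strict inequalities also holds for all large $R$. In this range, an inversion among the estimates is an estimation error, which supports the advice of \citet{Imai2019}.

Concavity also reduces the number of entries to be simulated. By concavity and (\ref{increment}), for $H'\ge H\ge H_{\min}$,
\begin{equation*}
\lambda(H)\le\lambda(H')\le\{1+2(H'-H)/H\}\,\lambda(H).
\end{equation*}
Thus the values on a geometric grid of widths determine the intermediate values to a prescribed relative accuracy.

\subsection{Estimator from a single posterior draw}

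Let $\theta$ be one draw from $\Pi^t$, and define
\begin{equation*}
\widehat\lambda_{\rm rank}:=\tfrac12\#\{i:s^L_i(\theta)>\eta_n\},\qquad\eta_n:=\frac{\log(nt)}{\sqrt{nt}}.
\end{equation*}
The singular values depend on the input distribution, which is known in the simulations used by WsBIC. The count is a hard-threshold version of the effective number of parameters of \citet{MacKay1992}, applied to the last layer only.

\begin{cor}\label{cor:rank}
Assume {\rm(c)}. There is $c'>0$ such that the following holds for all sufficiently large equal widths $H$ and all admissible $R\ge R_0$. If $t=t_n\le1$ and $nt\to\infty$, then
\begin{equation*}
c'\lambda_R(H)\le\widehat\lambda_{\rm rank}\le\lambda_R(H)
\end{equation*}
with probability tending to one over the data and the draw.
\end{cor}

\begin{proof}
Take $H$ so large that $\kappa=\lfloor2\lambda_R/\rho\rfloor\le H/2$ for all $R\ge R_0$. By Theorem \ref{thm:rank} and (\ref{posterior}), with probability tending to one we have $\|f_\theta-f_0\|\le\eta_n$ and $s^\ell_{\kappa+1}\le\eta_n$ for all $\ell$. On this event $k:=2\widehat\lambda_{\rm rank}\le\kappa$, which proves the upper bound. Also $k\ge1$ for large $n$, because $f_0$ is nonconstant.

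Fix a value $k\in\{1,\dots,\kappa\}$, and apply Propositions \ref{prop:core}(i) and \ref{prop:cost}(ii) with $\bk=(\kappa,\dots,\kappa,k)$. The part of the event on which this value occurs has volume $O(\eta_n^{H\gamma(k)/2})$. By (\ref{volume}) and (\ref{posterior}), its posterior probability tends to zero unless $H\gamma(k)/2\le2\lambda_R$. We have $\gamma(k)\ge ck^{-1/J}$ and $\lambda_R\le CH^{J/(J+1)}$, with constants independent of $H$ and $R$. So the remaining values satisfy $k\ge c''H^{J/(J+1)}$, and the lower bound follows.
\end{proof}

\section{Example: tanh networks}
\label{sec:tanh}

Let $\sigma=\tanh$, and let $\theta^*$ have widths $\bj$, with $j_0=D$. Write its rows as $(c_i^\ell,w^\ell_i)$, where $c^\ell_i$ is the bias. We call $\theta^*$ reduced if, in every hidden layer, all $w^\ell_i$ are nonzero, the rows are distinct up to sign, and every unit has a nonzero outgoing weight. Let $\tau_\ell$ be the dimension over $\mathbb Q$ of the $\mathbb Q$-linear span of $w^\ell_1,\dots,w^\ell_{j_\ell}$.

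\begin{thm}\label{thm:tanh}
If $\sigma=\tanh$ and $f_0=f_{\theta^*}$ with $\theta^*$ reduced, then $f_0$ is nonconstant and
\begin{equation*}
J=D+\tau_1+\dots+\tau_{L-1}.
\end{equation*}
In particular, $J=D+j_1+\dots+j_{L-1}$ for Lebesgue almost every $\theta^*$.
\end{thm}

We use two published results. The first is Theorem 3 of \citet{Ax1971}. If real analytic functions $u_1,\dots,u_r$ on $\R^D$ are linearly independent over $\mathbb Q$ modulo constants, then
\begin{equation*}
\operatorname{trdeg}_\R\R(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})\ge r+\operatorname{rank}(\partial u_i/\partial x_j).
\end{equation*}
The second is a lemma of \citet{Sussmann1992}. If $a_1,\dots,a_r$ are nonconstant affine functions, distinct up to sign, then $1,\tanh a_1,\dots,\tanh a_r$ are linearly independent. The third step below is an identifiability statement of the kind proved by \citet{Fefferman1994} and \citet{Vlacic2021}.

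\begin{proof}
Let $\theta$ be any parameter of depth $L$ with $f_\theta=f_{\theta^*}$.

{\it Step 1: algebraic independence.} Consider the additive group generated by the functions $2z^\ell_i$ of both networks, modulo constants. For $\ell=1$, add $x_1,\dots,x_D$ to the generators. This group is free of finite rank. Let $u^\ell$ be a list of integer combinations of the generators that represents a basis. Put $T^0=x$ and $T^\ell=\exp(u^\ell)$ coordinatewise. Each unit of layer $\ell$ in either network is a rational function of $T^\ell$. Hence the members of $u^\ell$ lie in $\R(T^{\ell-1})$.

We show by induction that the members of $T^0,\dots,T^\ell$ are algebraically independent. Suppose that this holds up to $\ell-1$. A $\mathbb Q$-linear relation modulo constants among $u^1,\dots,u^\ell$ says that a sum of rational functions of the disjoint sets of independent variables $T^0,\dots,T^{\ell-1}$ is constant. Each summand is then constant, so the relation is trivial. The Jacobian of $u^1$ has rank $D$. By Ax's theorem, the transcendence degree of $\R(T^0,\dots,T^\ell)$ is at least the number of its generators, as required.

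{\it Step 2: linear independence.} Take nonconstant functions $z^\ell_i$ from layer $\ell$ of the two networks, distinct up to sign. Each $2z^\ell_i$ is an integer combination of $u^\ell$ plus a constant. By Step 1, a linear relation among $1$ and the $\tanh z^\ell_i$ is an identity of rational functions of $T^\ell$. It remains valid when $u^\ell$ is replaced by free real variables. By Sussmann's lemma it is trivial.

Applying this inductively to $\theta^*$, we see that $1,h^\ell_{*,1},\dots,h^\ell_{*,j_\ell}$ are linearly independent in every layer. In particular, $f_0$ is nonconstant.

{\it Step 3: comparison of the networks.} We claim that each $z^\ell_{*,i}$ equals $\pm z^\ell_{i'}$ for some unit $i'$ of $\theta$. This holds for the outputs. Suppose that it holds in layer $\ell+1$. The unit $h^\ell_{*,i}$ has a nonzero weight in some $z^{\ell+1}_{*,m}$, and $z^{\ell+1}_{*,m}=\pm z^{\ell+1}_{m'}$. This equation is a linear relation among $1$ and the units of layer $\ell$ of the two networks. By Step 2, the term $h^\ell_{*,i}$ must cancel against a unit of $\theta$ that equals it up to sign. This proves the claim, so $\theta^*$ attains the minimum that defines $J$.

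Finally, $\R(\tanh z)=\R(e^{2z})$, and the functions $\exp(2z^\ell_{*,i})$ are constant multiples of Laurent monomials in $T^\ell$. The coordinates of $\bar h_*^{\ell-1}$ are linearly independent, so the exponent vectors of these monomials have rank $\tau_\ell$. By Step 1, layer $\ell$ contributes exactly $\tau_\ell$ to the transcendence degree. Outside countably many proper linear subspaces, $\theta^*$ is reduced and $\tau_\ell=j_\ell$.
\end{proof}

WsBIC simulates data from a member of a submodel and uses the estimated thresholds for the whole submodel. The choice of that member can change even the order of growth.

\begin{cor}\label{cor:rational}
Let $\sigma=\tanh$, and suppose that $j_\ell>j_{\ell-1}$ for some $1\le\ell\le L-1$. Let $f_1$ be computed by a reduced network of widths $\bj$ with rational weights. Then, for almost every $\theta^*$ of widths $\bj$, the ratio of $\lambda(H)$ at the true function $f_1$ to $\lambda(H)$ at the true function $f_{\theta^*}$ tends to zero as $H\to\infty$.
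\end{cor}

\begin{proof}
Rational weights give $\tau_\ell\le\min(j_\ell,j_{\ell-1})$. Apply Theorems \ref{thm:growth} and \ref{thm:tanh}.
\end{proof}

\section{Discussion}
\label{sec:dis}

Under Assumptions (a)--(c), we have determined the order of the real log canonical threshold of a deep network as a function of its width. For unrestricted weights and large widths, we have also proved the ordering that sBIC and WsBIC presume, together with concavity. The threshold is unbounded, in contrast with the ReLU bound of \citet{Nagayasu2023}, but it is of smaller order than the number of units in a single layer.

The results have several limits. The sample size tends to infinity at each fixed width, and we give no bound on how large it must be. The constants in Theorem \ref{thm:growth} depend on the true function, and $H_{\min}$ may be very large. Likewise, for rational weights with large denominators, the effect in Corollary \ref{cor:rational} may appear only at very large widths. Theorem \ref{thm:concave} does not cover the removal of a unit from a layer with $H_\ell\le2\lambda(\bH)/\rho$, and we do not know whether the ordering can fail there for tanh networks.

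It remains open whether $\lambda(H)/H^{J/(J+1)}$ converges. Another question is whether the singular values of all layers can be combined into a consistent estimator of the threshold.

\begin{appendices}
\section{Assumption (c) and two lemmas}

\noindent{\it Assumption (c)}. It suffices to bound the multiplicities of the real zeros of $\sigma^{(m)}$ by a constant times $m$. For tanh and the logistic function, $\sigma^{(m)}$ is a nonzero polynomial of degree $m+1$ in $\sigma$, and $\sigma'>0$. The derivative of softplus is the logistic function. For GELU and $m\ge2$, $\sigma^{(m)}$ is a polynomial of degree $m$ times the normal density, and the case $m=1$ follows from $m=2$. For SiLU, $(1+e^z)^{m+1}\sigma^{(m)}(z)$ is a nonzero combination of $e^{kz}$ and $ze^{kz}$ with $0\le k\le m+1$. It solves a linear differential equation of order $2m+4$ with constant coefficients, so its zeros have multiplicity at most $2m+3$.

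\medskip
Both lemmas below are of a standard type. See \citet{Roytwarf1997} for inequalities like the first.

\begin{lem}\label{lem:norm}
Let $F(x,\theta)$ be real analytic on $\R^D\times\R^d$, and let $\nu$ be a probability measure on $\R^D$ with a density and bounded support. For $\theta$ in a compact set, $\|F(\cdot,\theta)\|\le C\|F(\cdot,\theta)\|_{L^2(\nu)}$.
\end{lem}

\begin{proof}
Let $\mathcal O$ be the ring of analytic germs at $\theta_0$, with maximal ideal $\mathfrak n$. Let $\mathcal I$ be the ideal generated by the germs $G_T(\theta)=\int T(x)F(x,\theta)\,d\nu(x)$, for bounded measurable $T$. Since $\mathcal O$ is Noetherian, finitely many of them, $G_{T_1},\dots,G_{T_r}$, generate $\mathcal I$.

For $Q\ge1$, reduce the Taylor polynomial of $F$ in $\theta$ modulo $\mathcal I+\mathfrak n^Q$. In a basis $(e_v)$ of the finite-dimensional quotient, the result is $\sum_vc_v(x)e_v$, where each $c_v$ is analytic on $\R^D$. Since $G_T\in\mathcal I$, we have $\int Tc_v\,d\nu=0$ for all $T$. Thus $c_v$ vanishes on a set of positive Lebesgue measure, and so $c_v=0$.

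Let $\mathcal O'$ be the ring of germs at any point $(x_0,\theta_0)$. We have shown that $F\in\mathcal I\mathcal O'+\mathfrak n^Q\mathcal O'$ for every $Q$. Krull's intersection theorem gives $F\in\mathcal I\mathcal O'$. Hence, near $(x_0,\theta_0)$,
$|F(x,\theta)|\le C\sum_i|G_{T_i}(\theta)|\le C'\|F(\cdot,\theta)\|_{L^2(\nu)}$.
Compactness completes the proof.
\end{proof}

To obtain (\ref{norms}), apply the lemma to the coordinates of $f_\theta-f_0$, and to $v\cdot h^\ell_\theta$ with parameter $(\theta,v)$ and $|v|=1$. Take $\nu$ to be the law of $X$ or the uniform law on $U$.

\begin{lem}\label{lem:cube}
For a globally subanalytic family of subsets of $[-A,A]^p$, there is $c>0$ such that every member $B$ of positive volume contains a cube of side $c\vol(B)$.
\end{lem}

\begin{proof}
Globally subanalytic sets are closed under first-order definitions, and the members of a family have a bounded number of connected components \citep{Dries1996}. Put $B^0=B$ and $B^i=\{b:b+[0,r]e_i\subset B^{i-1}\}$, where $e_i$ is the $i$th coordinate vector. There is $Q$, independent of $B$ and $r$, such that each line parallel to $e_i$ meets $B^{i-1}$ in at most $Q$ intervals or points. Each interval loses length at most $r$ in passing to $B^i$. Hence $\vol(B^p)\ge\vol(B)-pQ(2A)^{p-1}r$. This is positive for $r=c\vol(B)$ with $c$ small, and any point of $B^p$ is a corner of the required cube.
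\end{proof}

\end{appendices}

\end{document}
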